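# A Cutting-Plane Algorithm with Volume-Dependent Rates for Boundedly Lipschitzian and Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the variational inequality $VI(C,F)$ in a real Hilbert space, where $F$ is boundedly Lipschitzian and strongly monotone and $C$ is a nonempty level set of a convex function $c$ whose subdifferential is bounded on bounded sets. Yang and He proved strong convergence, without a rate, of a half-space method that requires a feasible point and the modulus of strong monotonicity. We give an algorithm that requires neither, uses no more evaluations per step, and converges strongly under the same assumptions. If the solution has a Lagrange multiplier, the error after $n$ steps is bounded in terms of numbers $V_k$ that measure the volume spanned by $k$ subgradients near the solution, after a smooth part has been discarded. The bound is $O(V_n/\sqrt n)$ if $V_k/V_{2k}$ is bounded, and this order is then optimal in the worst case among deterministic methods. The bound decays geometrically if the nonsmooth part is finite dimensional. The algorithm need not know this structure. It stores all its cuts and solves a finite-dimensional convex program exactly at each step.

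## 1. Introduction

Let $H\ne\{0\}$ be a real Hilbert space. The variational inequality $VI(C,F)$ asks for $x^*\in C$ such that
$$\langle Fx^*,x-x^*\rangle\ge0,\qquad\forall x\in C.\tag{1}$$
The following assumptions stand throughout. The set
$$C=\{x\in H:c(x)\le0\}$$
is nonempty, $c:H\to\mathbb R$ is convex and subdifferentiable, and $\partial c$ is bounded on bounded sets. In particular, $c$ is Lipschitzian on bounded sets and weakly lower semicontinuous. The operator $F:H\to H$ is Lipschitzian on each bounded set and $\eta$-strongly monotone for some $\eta>0$:
$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad\forall x,y\in H.$$

**Theorem 1** (see [2]). *On any nonempty closed convex subset of a Hilbert space, the variational inequality of a boundedly Lipschitzian and $\eta$-strongly monotone operator $F$ has exactly one solution $x^*$. It satisfies $\|x^*-u\|\le\|Fu\|/\eta$ for every $u$ in the set.*

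Following Fukushima [3], Yang and He replaced the projection onto $C$ by projections onto half-spaces. Write $S(u,r)$ for the closed ball with center $u$ and radius $r$.

**Theorem 2** (see [1, Theorem 13]). *Let $x_0\in C$, $\bar r>\|Fx_0\|/\eta$ and $x_1\in S(x_0,\bar r)\setminus\{x_0\}$. Define*
$$x_{n+1}=P_{S(x_0,\bar r)}P_{C_n}(x_n-\lambda_n\mu_nFx_n),\qquad C_n=\{x:c(x_n)+\langle g_n,x-x_n\rangle\le0\},\tag{2}$$
*where $g_n\in\partial c(x_n)$ and $\mu_n=\eta\|x_n-x_{n-1}\|^2/\|Fx_n-Fx_{n-1}\|^2$, with $\mu_n=\mu_{n-1}$ if $x_n=x_{n-1}$. If $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$, then $x_n\to x^*$ strongly.*

Theorem 2 gives no rate, and (2) is slow even on simple problems. Take $H=\mathbb R^2$, $c(u,t)=|u|-t$ and $F(u,t)=(u,t+1)$, with subgradients $(\pm1,-1)$. Then $x^*=0$ and $\mu_n=1$. The nonexpansive map $P_{C_n}(I-\lambda_nF)$ moves $x^*$ by $\lambda_n/\sqrt2$, and the projection onto the ball is eventually inactive. Hence $\|x_n\|+\|x_{n+1}\|\ge\lambda_n/\sqrt2$ for large $n$, and the errors are not even summable.

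In later work, He, Liu and Gibali [4] removed the need to know $\eta$ for this class of operators, and Gibali, Reich and Zalas [5] studied more general outer approximations. Díaz Millán [6] treats set-valued operators using a Slater point and an additional oracle, with a best-iterate error $O(n^{-1/4})$ under strong monotonicity. Recent complexity results for variational inequalities with functional constraints include [7, 8].

For nonsmooth problems the benchmark is the theory of Nemirovsky and Yudin [9]. The best dimension-free order of the error is $n^{-1/2}$, while cutting-plane methods converge linearly at a rate that degenerates as the dimension grows. For nonsmooth minimization with special structure, Davis and Jiang [11] obtain local nearly linear convergence under a regularity condition along an active manifold, and Zhang and Sra [12] obtain linear convergence for finitely many unknown smooth pieces. These results do not give the optimal rate for a typical infinite-dimensional constraint, such as a pointwise state constraint, whose subgradients form a compact set of infinite dimension.

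To describe that rate, define for a nonempty bounded set $N\subset H$
$$V_k(N)=\sup_{g_1,\dots,g_k\in N}\operatorname{vol}(g_1,\dots,g_k)^{1/k},\qquad v_N(t)=\sup_{k\ge1}e^{-t/k}V_k(N),\tag{3}$$
where $\operatorname{vol}(g_1,\dots,g_k)=\det(\langle g_i,g_j\rangle)^{1/2}$. We use two conditions.

**(M)** There is $\Lambda\ge0$ such that $\langle Fx^*,x-x^*\rangle+\Lambda\max\{c(x),0\}\ge0$ for all $x\in H$.

**(G)** There are a bounded closed convex symmetric set $N\ne\{0\}$, a finite-dimensional subspace $Z$, and constants $L\ge0$, $r>0$ such that
$$\operatorname{dist}(g,N+Z)\le L\|x-x^*\|,\qquad\forall x\in S(x^*,r),\ \forall g\in\partial c(x).$$

Condition (M) holds if $x^*$ has a Lagrange multiplier, in particular under Slater's condition. Condition (G) always holds when $N$ is a large ball, and smaller sets $N$ give better rates.

Our main result, Theorem 11, gives one algorithm that needs no constant of the problem and no feasible point. It converges strongly under the standing assumptions. Under (M), for every $N$ admissible in (G), there are $K,\gamma>0$ such that
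$$\|x_n-x^*\|\le K\,\frac{v_N(\gamma n)}{\sqrt n}\qquad\text{for large }n.$$
Thus, under (M), the error is $O(n^{-1/2-\alpha})$ if the Kolmogorov widths of $N$ are $O(m^{-\alpha})$, and convergence is linear if $N$ is finite dimensional. The latter case includes convex constraints on the largest eigenvalue of a smooth matrix function, without strict complementarity or nondegeneracy. Theorem 13 gives a matching lower bound for deterministic methods whenever $V_k/V_{2k}$ is bounded. To our knowledge, this upper bound and its optimality are new even for the projection problem $Fx=x-a$.

The rates count evaluations of $F$, $c$ and $\partial c$. Unlike in (2), the memory and the arithmetic cost of a step grow with $n$. We have not optimized the constants.

Several ingredients come from earlier work. Our subproblem regularizes the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [10]. Its objective and its convex parametrization are those of confidence-weighted learning [13], and a regularized log-determinant potential is also used in [14]. Log-determinant bounds on the number of updates appear for the second-order perceptron [15]. Comparable rates and volume arguments are known for greedy approximation [16–18]. The division into accepted and rejected steps follows proximal bundle methods, and trying a geometric grid of parameters is a standard device; see [19].

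Section 2 studies the numbers $V_k$ and the subproblem. Section 3 presents an algorithm with a fixed parameter, then the algorithm without parameters, and then the lower bound.

## 2. Preliminaries

We use the following notation.

(i) $\mathcal H=H\times\mathbb R$ carries the product inner product.

(ii) $\xi\otimes\zeta$ is the operator $p\mapsto\langle\zeta,p\rangle\xi$.

(iii) $\mathcal B$ is the set of positive definite self-adjoint operators $B$ on $\mathcal H$ such that $B-I$ has finite rank. For $B\in\mathcal B$, put
$$D(B)=\tfrac12\operatorname{tr}(B^2-I)-\log\det B\ge0.$$
The trace and determinant may be computed on any finite-dimensional subspace containing the range of $B-I$.

(iv) $d_m(N)=\inf_{\dim Y\le m}\sup_{g\in N}\operatorname{dist}(g,Y)$ is the Kolmogorov width of $N$, the infimum being over subspaces $Y$.

**Lemma 3.** *Let $N\subset H$ be nonempty and bounded, and write $V_k=V_k(N)$.*

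*(i) The sequence $(V_k)$ is nonincreasing. It is unchanged when $N$ is replaced by its closed convex symmetric hull.*

*(ii) $V_k\le\sqrt{2e}\,\big(\prod_{i=1}^kd_{\lfloor i/2\rfloor}(N)\big)^{1/k}$.*

*(iii) If $V_k\le\beta V_{2k}$ for all $k$ and some $\beta\ge1$, then $v_N(\gamma n)=O(V_n)$ for every $\gamma>0$.*

*Proof.* (i) The volume of $k+1$ independent vectors is the product of their Gram–Schmidt heights. Hence one of them is within $\operatorname{vol}^{1/(k+1)}$ of the span of the others. Deleting it leaves a volume of at least $\operatorname{vol}^{k/(k+1)}$, so $V_k\ge V_{k+1}$. The second assertion holds because the volume is a continuous seminorm in each argument.

(ii) Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of the Gram matrix of $k$ elements of $N$. Ky Fan's principle gives $\sum_{i>m}\lambda_i\le kd_m^2$. Taking $m=\lfloor i/2\rfloor$, we get $\lambda_i\le(2k/i)d_{\lfloor i/2\rfloor}^2$. Multiply these bounds and use $k^k/k!\le e^k$.

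(iii) For $k\ge n$ we have $V_k\le V_n$. For $k<n$ we have $V_k\le\beta(n/k)^{\log_2\beta}V_n$, and $e^{-\gamma u}u^{\log_2\beta}$ is bounded for $u\ge1$. ∎

**Lemma 4.** *Let $N,Z$ be as in (G), and put $d=1+\dim Z$. Let $A=\sum_i\zeta_i\otimes\zeta_i$ be a sum of at most $n+1$ terms with $\zeta_i\in(N+Z)\times\mathbb R$ and $\|\zeta_i\|\le b$. If $0<\gamma\le1$ and $\rho=v_N(\gamma n)/\sqrt\gamma$, then*
$$\log\det(I+A/\rho^2)\le(3+2d)\gamma n+1+d\log\big(1+(n+1)b^2/V_1^2\big).$$

*Proof.* Let $G_1$ and $G_2$ be the Gram matrices of the projections of the $\zeta_i$ onto $(Z\times\mathbb R)^\perp$ and $Z\times\mathbb R$, respectively. Both are positive semidefinite, so
$$\det(I+A/\rho^2)=\det\big(I+(G_1+G_2)/\rho^2\big)\le\det(I+G_1/\rho^2)\det(I+G_2/\rho^2).$$
Projections do not increase volumes. Hence each principal minor of $G_1/\rho^2$ of order $k$ is at most $(V_k/\rho)^{2k}\le\gamma^ke^{2\gamma n}$. Expansion in principal minors gives
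$$\det(I+G_1/\rho^2)\le e^{2\gamma n}(1+\gamma)^{n+1}\le e^{3\gamma n+1}.$$
The matrix $G_2$ has rank at most $d$ and trace at most $(n+1)b^2$. Since $\rho\ge V_1e^{-\gamma n}$, the result follows. ∎

We now describe the subproblem. Let $(\ell_i)$ be a nonempty finite list of continuous affine functions on $H$, called cuts, with gradients $g_i$. Put
$$\xi_i=(g_i,-1),\qquad\sigma_i(x,t)=t-\ell_i(x).$$
For $a\in\mathcal H$ and $s>0$, consider
$$\min_{(p,B)\in\mathcal H\times\mathcal B}\ \frac{\|p-a\|^2}{2s^2}+D(B)\qquad\text{subject to}\quad s\|B\xi_i\|\le\sigma_i(p)\ \text{ for all }i.\tag{4}$$
The constraints say that the ellipsoid $\{p+sBu:\|u\|\le1\}$ lies in each half-space $\{\sigma_i\ge0\}$. The next lemma shows that (4) is a convex program in the span of the $\xi_i$.

**Lemma 5.** *Problem (4) has a unique solution $(p,B)$. There are numbers $y_i\ge0$, which vanish for inactive constraints, such that*
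$$a-p=s\sum_iy_i\xi_i,\qquad B^{-2}=I+\sum_i\frac{y_i}{\|B\xi_i\|}\,\xi_i\otimes\xi_i.\tag{5}$$
*In particular, $B\le I$ and $\nu:=\operatorname{tr}(I-B^2)\ge0$. Moreover:*

*(i) $\langle a-p,p-p'\rangle=s\sum_iy_i\sigma_i(p')-s^2\nu$ for all $p'\in\mathcal H$;*

*(ii) $D(B')+\sum_iy_i\|B'\xi_i\|\ge D(B)$ for all $B'\in\mathcal B$;*

*(iii) $\nu\le k+\sum_iy_i\|Q\xi_i\|$ for every orthogonal projection $Q$ whose kernel has dimension $k$.*

*Proof.* Let $Y=\operatorname{span}\{\xi_i\}$, and first restrict (4) to $p\in a+Y$ and $B=I$ on $Y^\perp$. The objective is strictly convex with compact sublevel sets, and the constraints are convex and differentiable. For a strictly feasible pair, take $B=I$ and project $(0,t)$, with $t$ large, onto $a+Y$. Thus there is a unique solution, with multipliers that we write as $y_i/s$.

Stationarity in $p$ is the first equation in (5). Let $W$ be the sum in the second equation. Stationarity in $B$ reads $BW+WB=2(B^{-1}-B)$. As $B$ is positive definite, the only solution of this equation for $W$ is $B^{-2}-I$. This proves (5).

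Equations (5) also give stationarity when $Y$ is replaced by any larger finite-dimensional subspace, and each pair $(p',B')$ is covered by some such subspace. By strict convexity, $(p,B)$ is the unique solution of (4). It also minimizes the Lagrangian, which gives (ii).

Next, $\sum_iy_i\|B\xi_i\|=\operatorname{tr}(BWB)=\nu$. Since $\langle\xi_i,p-p'\rangle=\sigma_i(p')-\sigma_i(p)$, complementary slackness gives (i). Finally, $0\le I-B^2\le I$ and $I-B^2=B^2W$, so
$$\nu\le k+\operatorname{tr}(QB^2W)=k+\sum_i\frac{y_i}{\|B\xi_i\|}\langle B^2\xi_i,Q\xi_i\rangle.$$
Since $\|B^2\xi_i\|\le\|B\xi_i\|$, this proves (iii). ∎

The key fact is that cutting off the center raises the optimal value by an amount independent of the dimension.

**Lemma 6.** *Let $(p,B)$ solve (4), with $p=(x,t)$. If a cut $\ell$ with $\ell(x)\ge t$ is added, then the optimal value increases by at least $1/20$.*

*Proof.* Let $(p',B')$ be the new solution and $\Delta$ the increase. Put $\xi=(\nabla\ell,-1)$. We work in the span of $\xi$ and the $\xi_i$, and write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Set
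$$h=\frac{p'-p}{s},\qquad\hat h=B^{-1}h,\qquad T=(B^{-1}B'^2B^{-1})^{1/2},\qquad X=T-I.$$
Then $\|B'\zeta\|=\|TB\zeta\|$ for all $\zeta$. For the indices with $y_i>0$, put $u_i=B\xi_i/\|B\xi_i\|$ and $w_i=y_i\|B\xi_i\|$. By (5),
$$\sum_iw_i\,u_i\otimes u_i=I-B^2\le I.\tag{6}$$
These constraints are active at $(p,B)$ and hold at $(p',B')$, so $\langle u_i,\hat h\rangle+\|Tu_i\|\le1$. Hence
$$\theta_i:=-\langle u_i,\hat h\rangle-\langle u_i,Xu_i\rangle\ge0.$$
Put $\Theta=\sum_iw_i\theta_i$. From (5) and (6),
$$\begin{aligned}\Delta&=\tfrac12\|h\|^2-\sum_iw_i\langle u_i,\hat h\rangle+\tfrac12\operatorname{tr}\big(B^2(T^2-I)\big)-\log\det T\\&=\tfrac12\|h\|^2+\Theta+(\operatorname{tr}X-\log\det T)+\tfrac12\operatorname{tr}(B^2X^2).\end{aligned}\tag{7}$$
The four terms in the last line are nonnegative. Equation (6) also gives
$$\hat h=Bh-\sum_iw_i\theta_iu_i-\sum_iw_i\langle u_i,Xu_i\rangle u_i.$$
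By the Cauchy–Schwarz inequality and (6), the last sum has norm at most $(\sum_iw_i\|Xu_i\|^2)^{1/2}\le\|X\|_2$. Thus $\|\hat h\|\le\|h\|+\Theta+\|X\|_2$.

With $u=B\xi/\|B\xi\|$, the new constraint gives $\langle u,\hat h\rangle+\|Tu\|\le0$. Hence $\|\hat h\|\ge1-\|X\|_2$, and therefore
$$1\le\|h\|+\Theta+2\|X\|_2.\tag{8}$$

Suppose that $\Delta<1/20$. By (7), all eigenvalues of $T$ are less than $2$. Since $\lambda-1-\log\lambda\ge(\lambda-1)^2/4$ on $(0,2]$, we get $\frac12\|h\|^2+\frac14\|X\|_2^2\le\Delta$. Now (8) and the Cauchy–Schwarz inequality give
$$1\le\Delta+\sqrt{18\Delta}<0.05+\sqrt{0.9}<1,$$
a contradiction. ∎

## 3. Iterative Algorithms

We build outer approximations of the closed convex set
$$E=\{(x,t)\in\mathcal H:t\ge\max\{c(x),0\}\}.$$
The first algorithm has a parameter $\tau$, which serves both as a stepsize and as the inverse of a penalty parameter.

**Algorithm 7.** Choose $x_0\in H$ and $\tau\in(0,1/2]$. Put $q=1-\tau^2$ and $s_j=\tau q^j$. Start with $j=0$, $z_0=x_0$, $a_0=(z_0-\tau Fz_0,-1)$, and the single cut $\ell\equiv0$.

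A *step* solves (4) with $a=a_j$, $s=s_j$ and the current cuts. Let $((z,t),B)$ be the solution.

(a) If $c(z)>t$, the step is *rejected*. Choose $g\in\partial c(z)$ and add the cut $c(z)+\langle g,\cdot-z\rangle$.

(b) If $c(z)\le t$, the step is *accepted*. Put
$$p_{j+1}=(z_{j+1},t_{j+1})=(z,t),\qquad\nu_j=\operatorname{tr}(I-B^2),\qquad a_{j+1}=(z-\tau Fz,-1),$$
$$\varepsilon_{j+1}=\frac{\|a_{j+1}-a_j\|^2}{\tau^2}+\frac{s_j^2\nu_j}{\tau},\qquad\delta_{j+1}=\varepsilon_{j+1}+t_{j+1}.\tag{9}$$
Keep all cuts and increase $j$ by one. We call $\delta_{j+1}$ the *residual* of $z_{j+1}$.

Each step evaluates $c$ once, and then either one subgradient or one value of $F$. All $\sigma_i$ are nonnegative on $E$. The initial cut forces $t>0$, so $p_j\in E$ for $j\ge1$.

**Lemma 8.** *Algorithm 7 has infinitely many accepted steps. For $j\ge1$, we have $c(z_j)\le t_j\le\delta_j$ and*
$$\frac\eta2\|z_j-x^*\|^2+\langle Fx^*,z_j-x^*\rangle+\frac{t_j}\tau\le\Big(1+\frac1{2\eta}\Big)\varepsilon_j.\tag{10}$$

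*Proof.* Since $c$ is bounded on bounded sets, $E$ contains a ball of radius $1$. Its center, together with $B=I$, is feasible in every subproblem. The optimal values are therefore bounded while $j$ is fixed, and Lemma 6 allows only finitely many consecutive rejections.

The inequalities $c(z_j)\le t_j\le\delta_j$ are immediate. Apply Lemma 5(i) with $p'=(x^*,0)\in E$. Since $p_j-a_j=(\tau Fz_j,1+t_j)$, we obtain
$$\tau\langle Fz_j,z_j-x^*\rangle+t_j(1+t_j)\le s_{j-1}^2\nu_{j-1}+\|a_j-a_{j-1}\|\,\|z_j-x^*\|.$$
Divide by $\tau$, and use strong monotonicity and Young's inequality. ∎

**Theorem 9.** *There is $\tau_0>0$ such that Algorithm 7 has the following properties for each $\tau\in(0,\tau_0]$.*

*(i) $\limsup_j\delta_j\le\tau\|Fx^*\|^2/\eta$.*

*(ii) If (M) and (G) hold and $\tau\Lambda\le1/2$, then there are $K,\gamma,n_0>0$ such that, for all $n\ge n_0$, some point accepted during the first $n$ steps has residual at most $Kv_N(\gamma n)^2/n$.*

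*Proof.* **Step 1: the penalized solution.** Apply Theorem 1 to the operator $(x,t)\mapsto(\tau Fx,1+t)$ on $E$. Its solution $p^*=(x_\tau,t_\tau)$ satisfies
$$\langle a^*-p^*,p-p^*\rangle\le0\quad\forall p\in E,\qquad\text{where }a^*=(x_\tau-\tau Fx_\tau,-1).\tag{11}$$
Taking $p=(x^*,0)$ gives
$$\eta\|x_\tau-x^*\|^2+t_\tau/\tau\le\langle Fx^*,x^*-x_\tau\rangle.$$
Hence
$$\|x_\tau-x^*\|\le r_0:=\|Fx^*\|/\eta,\qquad t_\tau\le\tau\|Fx^*\|^2/\eta.\tag{12}$$
Under (M) we also have $\langle Fx^*,x^*-x_\tau\rangle\le\Lambda t_\tau$. In that case $\tau\Lambda\le1/2$ implies $p^*=(x^*,0)$.

**Step 2: approximation of the normals.** Write $\sigma_i=\sigma_i(p^*)\ge0$. We attach to each cut a vector $\zeta_i$ such that, with a constant $L_1$ independent of $i$,
$$s\|\xi_i-\zeta_i\|\le\tfrac12\sigma_i+L_1s^2,\qquad0<s\le1.\tag{13}$$
Let $M\ge1$ be an upper bound for $c$ on $S(x^*,r_0+4)$. Then $\ell_i\le M$ on $S(x_\tau,4)$ and $\ell_i(x_\tau)\ge-\sigma_i$, so
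$$\|g_i\|\le(M+\sigma_i)/4.$$

*First choice.* Take $\zeta_i=(0,-1)$ if $\sigma_i>M$, and $\zeta_i=\xi_i$ otherwise. Then (13) holds with $L_1=0$, and $\|\zeta_i\|\le2M$.

*Second choice, under the assumptions of (ii).* Take $\zeta_i=(0,-1)$ for the initial cut and whenever $\sigma_i>\min\{M,r^2\}$. For the initial cut and for $\sigma_i>M$, (13) holds as before. If $r^2<\sigma_i\le M$, then $\|\xi_i-\zeta_i\|\le M\sqrt{\sigma_i}/(2r)$.

For the remaining cuts we use the Brøndsted–Rockafellar principle [20] in its proximal form. Let $x'$ minimize $c(x)+\frac12\|x-x^*-g_i\|^2$. Then $g'=g_i-(x'-x^*)\in\partial c(x')$. Since $\ell_i\le c$ and $\ell_i(x^*)=-\sigma_i$,
$$0\ge c(x^*)\ge\ell_i(x')+\langle g',x^*-x'\rangle=-\sigma_i+\|x'-x^*\|^2.$$
Thus $\|g_i-g'\|=\|x'-x^*\|\le\sqrt{\sigma_i}\le r$. The set $N+Z$ is closed and convex, so (G) gives $g''\in N+Z$ with $\|g_i-g''\|\le(1+L)\sqrt{\sigma_i}$. Take $\zeta_i=(g'',-1)$.

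By Young's inequality, (13) holds with $L_1=\frac12\max\{1+L,M/(2r)\}^2$. All these vectors lie in $(N+Z)\times\mathbb R$ and have norm at most $b=2M+(1+L)r$.

**Step 3: a recursion, and the proof of (i).** Put $p_0=(x_0,0)$ and $e_j=\|p_j-p^*\|$. Consider the accepted step that produces $p_{j+1}$. Let $Q$ be an orthogonal projection with a $k$-dimensional kernel such that $\|Q\zeta_i\|\le\rho$ for all current cuts.

The last coordinate of the first equation in (5) gives $s_j\sum_iy_i=1+t_{j+1}$. By Lemma 5(iii), (13) and Lemma 5(i),
$$s_j^2\nu_j\le s_j^2k+(1+t_{j+1})(s_j\rho+L_1s_j^2)+\tfrac12\big(s_j^2\nu_j+\langle a_j-p_{j+1},p_{j+1}-p^*\rangle\big).$$
By (11), the inner product is at most
$$\langle a_j-a^*,p_{j+1}-p^*\rangle-e_{j+1}^2\le\tfrac12\|a_j-a^*\|^2-\tfrac12e_{j+1}^2.$$
Consequently,
$$e_{j+1}^2+2s_j^2\nu_j\le\|a_j-a^*\|^2+4s_j^2k+4(1+t_{j+1})(s_j\rho+L_1s_j^2).\tag{14}$$

By (12), we can choose $R$ independent of $\tau$ with $R\ge\max\{e_0,\,1+t_\tau,\,16M/\eta\}$. Let $\kappa\ge\eta$ be a Lipschitz constant of $F$ on $S(x^*,r_0+R)$, and put
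$$\tau_0=\min\{1/2,\ \eta/4,\ \eta/\kappa^2\}.$$
If $\tau\le\tau_0$ and $e_j\le R$, then
$$\|a_j-a^*\|^2\le(1-2\tau\eta+\tau^2\kappa^2)\|z_j-x_\tau\|^2\le(1-\tau\eta)e_j^2.\tag{15}$$
Use the first choice in Step 2, with $Q=I$ and $\rho=2M$. Then (14) gives
$$e_{j+1}^2+2s_j^2\nu_j\le(1-\tau\eta)e_j^2+8Ms_j(R+e_{j+1}).\tag{16}$$
If $e_{j+1}>R$, then (16) and $s_j\le\tau$ imply $e_{j+1}^2\le(1-\tau\eta)e_{j+1}^2+16M\tau e_{j+1}$. This gives $e_{j+1}\le16M/\eta\le R$, a contradiction.

By induction, $e_j\le R$, $1+t_{j+1}\le2R$, (15) and (16) hold for all $j$. Since $s_j\to0$, (16) gives $e_j\to0$ and $s_j^2\nu_j\to0$. Hence $\delta_j\to t_\tau$, and (i) follows from (12).

**Step 4: summing the recursion.** From now on, assume the hypotheses of (ii) and use the second choice in Step 2. Fix $n$, and let $J$ be the number of accepted steps among the first $n$. Let $A=\sum_i\zeta_i\otimes\zeta_i$, summed over the $n-J+1$ cuts then present. For $\rho>0$, put
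$$\Gamma(\rho)=\log\det(I+A/\rho^2),\qquad U=\sum_{j=0}^J\frac{e_j^2}{s_j^2}+\sum_{j=0}^{J-1}\nu_j.$$
The constants $K_1,K_2$ below may depend on $\tau$, but not on $n$ or $\rho$.

For $j<J$, let $\rho_j=\rho q^{-(J-j)/2}$. Let $k_j$ be the number of eigenvalues of $A$ greater than $\rho_j^2$, and let $Q_j$ project onto the orthogonal complement of their eigenvectors. Since $\zeta_i\otimes\zeta_i\le A$, we have $\|Q_j\zeta_i\|\le\rho_j$. By (14) and (15),
$$q^2\frac{e_{j+1}^2}{s_{j+1}^2}+2\nu_j\le(1-\tau\eta)\frac{e_j^2}{s_j^2}+4k_j+8R\Big(\frac{\rho_j}{s_j}+L_1\Big).\tag{17}$$
An eigenvalue $\lambda$ is counted in at most $\log(1+\lambda/\rho^2)/\log(1/q)$ of the numbers $k_j$. Also, $\rho_j/s_j=(\rho/s_J)q^{(J-j)/2}$. Therefore
$$\sum_{j<J}k_j\le\frac{\Gamma(\rho)}{\log(1/q)},\qquad\sum_{j<J}\frac{\rho_j}{s_j}\le\frac{\rho}{s_J(1-\sqrt q)}.$$
Since $q^2-(1-\tau\eta)\ge\tau\eta/2$, summing (17) yields
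$$U\le K_1\big(1+J+\rho/s_J+\Gamma(\rho)\big).\tag{18}$$

**Step 5: counting the rejected steps.** Put $\varphi_a(p)=\frac12\|p-a\|^2-\frac12\|p^*-a\|^2$. As a potential we take the minimum of
$$\varphi_a(p)/s^2+D(B)$$
under the constraints of the current subproblem. It differs from the value of (4) by a term depending only on $a$ and $s$. By Lemma 6, each rejected step raises it by at least $1/20$.

Consider an accepted step with solution $(p,B)$, where $p=p_{j+1}$. The data change from $(a,s)=(a_j,s_j)$ to $(a',s')=(a_{j+1},s_{j+1})$. Let $(p',B')$ solve the new subproblem. We have the identity
$$\varphi_{a'}(p')=\varphi_a(p)+\langle a-p,p-p'\rangle+\tfrac12\|p'-p\|^2-\langle a'-a,p'-p\rangle-\langle a'-a,p-p^*\rangle.$$
The last three terms sum to at least $-\|a'-a\|^2-\frac12e_{j+1}^2$. By Lemma 5(i), feasibility of $(p',B')$, and $s\ge s'$,
$$\langle a-p,p-p'\rangle\ge s'^2\sum_iy_i\|B'\xi_i\|-s^2\nu_j.$$
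Lemma 5(ii) now gives
$$\frac{\varphi_{a'}(p')}{s'^2}+D(B')\ge\frac{\varphi_a(p)-s^2\nu_j-\|a'-a\|^2-\frac12e_{j+1}^2}{s'^2}+D(B).$$
By (11) and (15),
$$\varphi_a(p)\ge\tfrac12e_{j+1}^2-\langle a-a^*,p-p^*\rangle\ge-\tfrac12e_j^2,\qquad\|a'-a\|^2\le2e_j^2+2e_{j+1}^2.$$
Since $s^{-2}\le s'^{-2}\le2s^{-2}$, the potential falls by at most
$$5\big(\nu_j+e_j^2/s_j^2+e_{j+1}^2/s_{j+1}^2\big).$$
The total loss over the accepted steps is thus at most $10U$.

Initially the potential is at least $-\|p^*-a_0\|^2/(2\tau^2)$. To bound it after $n$ steps, take
$$B^\circ=(I+A/\rho^2)^{-1/2},\qquad p^\circ=(x^*,\ s_J\rho+L_1s_J^2).$$
Then $B^\circ\le I$, $\|B^\circ\zeta_i\|\le\rho$ and $D(B^\circ)\le\Gamma(\rho)/2$. By (13),
$$s_J\|B^\circ\xi_i\|\le s_J\rho+\tfrac12\sigma_i+L_1s_J^2\le\sigma_i(p^\circ),$$
so this pair is feasible. The last coordinate of $a_J$ is $-1$. Hence the potential is at most
$$\rho/s_J+L_1+\tfrac12(\rho+L_1)^2+\tfrac12\Gamma(\rho).$$
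There were $n-J$ rejected steps. Combining these estimates with (18), we obtain
$$n\le K_2\big(1+J+\rho/s_J+\rho^2+\Gamma(\rho)\big),\qquad\forall\rho>0.\tag{19}$$

**Step 6: the choice of $\rho$.** With $d=1+\dim Z$, fix $\gamma\in(0,1]$ such that
$$K_2(3+2d)\gamma\le\tfrac14,\qquad8K_2\gamma\le\log(1/q).$$
Take $\rho=v_N(\gamma n)/\sqrt\gamma$, so that $V_1e^{-\gamma n}\le\rho\le V_1/\sqrt\gamma$. For large $n$, Lemma 4 gives $K_2(1+\rho^2+\Gamma(\rho))\le n/2$. By (19),
$$s_J\le4K_2\rho/n\qquad\text{or}\qquad J\ge n/(4K_2).$$
In the second case, $s_J\le e^{-2\gamma n}\le\rho/(V_1\gamma n)$. Thus $s_J=O(\rho/n)$ in both cases. In particular, $J\ge1$ for large $n$.

By (10), (M) and $\tau\Lambda\le1/2$, we have $t_J=O(\varepsilon_J)$. By (9) and (15), $\varepsilon_J=O(s_J^2U)$. Finally, (18) gives $U=O(n+\rho/s_J)$. Therefore
$$\delta_J=O(ns_J^2+\rho s_J)=O(\rho^2/n),$$
which proves (ii). ∎

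The numbers $\tau_0$ and $\Lambda$ are usually unknown. The residual, however, is computable, and Lemma 8 holds for every $\tau$. We can therefore let it select among several runs.

**Algorithm 10.** Choose any $x_0\in H$. For $m\ge1$, let run $m$ be Algorithm 7 with initial point $x_0$ and $\tau=2^{-m}$.

At time $n\ge1$, write $n=2^{m-1}l$ with $l$ odd, and perform the next step of run $m$. Let $x_n$ be a point of smallest residual among all points $z_j$ accepted so far in any run. If there is none, put $x_n=x_0$.

**Theorem 11.** *The sequence $(x_n)$ generated by Algorithm 10 converges strongly to the solution $x^*$ of $VI(C,F)$. If (M) and (G) hold, then there are $K,\gamma,n_0>0$ such that*
$$\|x_n-x^*\|\le K\,\frac{v_N(\gamma n)}{\sqrt n},\qquad n\ge n_0.\tag{20}$$
*If, in addition, $V_k(N)\le\beta V_{2k}(N)$ for all $k$ and some $\beta$, then $\|x_n-x^*\|=O(V_n(N)/\sqrt n)$.*

*Proof.* Every run receives infinitely many steps. By Lemma 8, the residual $\delta(n)$ of $x_n$ is defined for large $n$, and it is nonincreasing. By Theorem 9(i), its limit is at most $2^{-m}\|Fx^*\|^2/\eta$ for all large $m$. Hence $\delta(n)\to0$. Lemma 8 gives
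$$c(x_n)\le\delta(n),\qquad\frac\eta2\|x_n-x^*\|^2+\langle Fx^*,x_n-x^*\rangle\le\Big(1+\frac1{2\eta}\Big)\delta(n).\tag{21}$$
Thus $(x_n)$ is bounded, and its weak cluster points lie in $C$. By (1), $\liminf_n\langle Fx^*,x_n-x^*\rangle\ge0$. Now (21) gives $x_n\to x^*$.

Under (M), (21) yields
$$\frac\eta2\|x_n-x^*\|^2\le\Big(1+\frac1{2\eta}+\Lambda\Big)\delta(n).$$
Let $m$ be the least positive integer with $2^{-m}\le\tau_0$ and $2^{-m}\Lambda\le1/2$. By time $n$, run $m$ has made at least $\lfloor n/2^m\rfloor$ steps. Since $v_N$ is nonincreasing, Theorem 9(ii) gives (20) after a change of constants. The last assertion follows from Lemma 3(iii). ∎

The constants in (20) are uniform over classes of problems. By the proofs, they depend only on $\eta,\Lambda,L,r,\dim Z,V_1(N)$ and on upper bounds for $\|x_0-x^*\|$, for $\|Fx^*\|$, and for $c$ and the Lipschitz constants of $F$ on balls around $x^*$.

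Condition (G) is easy to check for a supremum of smooth functions. The representation is used only in the analysis.

**Corollary 12.** *Assume (M). Suppose that $c=\sup_uf_u$ on a neighborhood of $x^*$, where the $f_u$ are differentiable and satisfy $\|\nabla f_u(x)-\nabla f_u(x^*)\|\le L\|x-x^*\|$ with a common $L$. Suppose that $N_0=\{\nabla f_u(x^*)\}_u$ is bounded. Then the error $\|x_n-x^*\|$ of Algorithm 10 is:*

*(i) $o(n^{-1/2})$, if $N_0$ is relatively compact;*

*(ii) $O(n^{-1/2-\alpha})$, if $d_m(N_0)=O(m^{-\alpha})$ with $\alpha>0$;*

*(iii) $O(e^{-\gamma\sqrt n})$ for some $\gamma>0$, if $d_m(N_0)=O(e^{-\alpha m})$ with $\alpha>0$;*

*(iv) $O(e^{-\gamma n})$ for some $\gamma>0$, if $N_0$ spans a finite-dimensional space.*

*Proof.* Let $N$ be the closed convex symmetric hull of $N_0$, or a nontrivial symmetric segment if $N_0=\{0\}$. For $x$ near $x^*$, $g\in\partial c(x)$, $\|w\|=1$ and small $\theta>0$,
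$$\langle g,w\rangle\le\frac{c(x+\theta w)-c(x)}\theta\le\sup_{g'\in N}\langle g',w\rangle+L(\|x-x^*\|+\theta).$$
If $g\notin N$, take $w$ in the direction of $g-P_Ng$ and let $\theta\to0$. This proves (G) with $Z=\{0\}$.

In cases (i)–(iii), Lemma 3 gives $V_k\to0$, $V_k=O(k^{-\alpha})$ and $V_k=O(e^{-\alpha k/4})$, respectively. Accordingly, $v_N(t)$ is $o(1)$, $O(t^{-\alpha})$ and $O(e^{-\sqrt{\alpha t}})$. In case (iv), $V_k=0$ for $k>k_0:=\dim\operatorname{span}N$, so $v_N(t)\le V_1e^{-t/k_0}$. Apply (20). ∎

Case (iv) covers convex functions $c(x)=\lambda_{\max}(G(x))$, where $G$ maps $H$ into the symmetric matrices of a fixed size and has a locally Lipschitzian derivative. Take $f_u(x)=u^{\mathsf T}G(x)u$ with $\|u\|=1$.

For an example with infinite-dimensional $N_0$, take $H=L^2(0,1)$ and the state constraint
$$c(x)=\sup_{0\le u\le1}\Big(\int_0^ux(w)\,dw-\psi(u)\Big),\qquad\inf\psi>0.$$
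Slater's condition holds at $x=0$, and $N_0$ consists of the indicator functions of the intervals $[0,u]$. The squared volume of $k$ of them is a product of $k$ lengths with sum at most $1$, so $V_k=k^{-1/2}$. The error is therefore $O(1/n)$, however irregular $\psi$ is.

We next prove the lower bound. Let $N\ne\{0\}$ be bounded, closed, convex and symmetric. Let $\mathcal P(N)$ be the class of problems on $H\times\mathbb R$ given by
$$F(x,t)=(x-a,\ t+1),\qquad c(x,t)=\max_{i\in\mathcal I}|\langle g_i,x\rangle|-t,\tag{22}$$
where $\mathcal I$ is finite and nonempty and $a,g_i\in N$. A query returns the value of $c$ and the subgradient $(\pm g_i,-1)$. Here $i$ is the least maximizing index, and the sign is that of $\langle g_i,x\rangle$, taken positive at zero.

In this class, $F$ is $1$-Lipschitzian and $1$-strongly monotone. The norm of the solution, the norm of $F$ there, and the Lipschitz constant of $c$ are at most $1+V_1$. Condition (M) holds with $\Lambda=1+V_1$, because the distance to $C$ is at most $\max\{c,0\}$. Condition (G) holds with the set $N\times\{0\}$, $Z=\{0\}\times\mathbb R$ and $L=0$. Hence (20) holds uniformly on $\mathcal P(N)$ for the initial point $0$.

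**Theorem 13.** *Let $N$ be as above, with $V_{2n}>0$. For every deterministic method that makes at most $n$ queries to $c$, even if it knows $F$ completely, there is a problem in $\mathcal P(N)$ on which its error is at least*
$$\frac{V_{2n}^2}{136\,V_n\sqrt n}.$$
*In particular, if $V_k\le\beta V_{2k}$ for all $k$ and some $\beta$, then the optimal worst-case error of deterministic methods on $\mathcal P(N)$ has exact order $V_n/\sqrt n$, and Algorithm 10 attains this order.*

*Proof.* Choose $g_1,\dots,g_{2n}\in N$ with volume at least $(V_{2n}/2)^{2n}$. Put $w=V_{2n}^2/(4V_n)$ and $\varepsilon=w/(17\sqrt n)$. Consider
$$a=\frac1{2n}\sum_{i=1}^{2n}\theta_ig_i\in N,$$
where $\theta$ is uniformly distributed on $[-1,1]^{2n}$.

For a set $\mathcal I$ of $n$ indices, let $Q_{\mathcal I}$ project onto the orthogonal complement of $\{g_i:i\in\mathcal I\}$. The vectors $Q_{\mathcal I}g_i$, $i\notin\mathcal I$, have volume
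$$\frac{\operatorname{vol}(g_1,\dots,g_{2n})}{\operatorname{vol}(g_i:i\in\mathcal I)}\ge w^n.$$
So $Q_{\mathcal I}a$ is uniformly distributed on an $n$-dimensional parallelepiped of volume at least $(w/n)^n$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Hence
$$\mathbb P(\|Q_{\mathcal I}a\|\le\varepsilon)\le\big(\sqrt{2\pi e}/17\big)^n<4^{-n}.$$
There are fewer than $4^n$ such sets $\mathcal I$. We can therefore fix $a$ with $\|Q_{\mathcal I}a\|>\varepsilon$ for all of them.

Run the method on (22) with this $a$ and all $2n$ indices. The solution is $(0,0)$, because $\langle a,x\rangle\le t$ on $C$. Let $\mathcal I$ be a set of $n$ indices containing all those returned by the queries. The problem with index set $\mathcal I$ gives the same answers, so the method has the same output on it.

The feasible set of this second problem is invariant under translation by $(Q_{\mathcal I}x,0)$ for every $x\in H$. Its solution $(x',t')$ therefore satisfies $Q_{\mathcal I}(x'-a)=0$, and so $\|x'\|>\varepsilon$. On one of the two problems the error is at least $\varepsilon/2$, which is the stated bound. The last assertion follows from Theorem 11. ∎

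Finally, consider a finite intersection of level sets, for which [1, Theorem 16] gives strong convergence without a rate.

**Corollary 14.** *Let $C=\bigcap_{i=1}^m\{x:c_i(x)\le0\}$ be nonempty, where each $c_i$ satisfies the standing assumptions on $c$. Then Algorithm 10, applied to $c=\max_ic_i$, converges strongly to $x^*$. If (M) holds and the $c_i$ have Lipschitzian gradients near $x^*$, then $\|x_n-x^*\|=O(e^{-\gamma n})$ for some $\gamma>0$.*

*Proof.* The maximum satisfies the standing assumptions. Apply Theorem 11 and Corollary 12(iv). ∎
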